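# Sharp influence bounds for the functional ANOVA model with t-process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional ANOVA model with a Gaussian process random effect and an independent t-process error is supported by two results: bounded influence for a fixed number $n$ of observation times, and information consistency as $n\to\infty$. We ask whether the first property survives the limit taken in the second, and show that it does not. The set of all curves that the model can predict, divided by $\sqrt{2n\log n}$, converges to the unit ball of the reproducing kernel Hilbert space, and the influence of one curve on the main effects grows at least at this rate. For independent t errors we identify another limit set, which for Brownian motion is a ball of functions whose derivative has bounded mean oscillation. No conditionally independent, symmetric, unimodal error law improves on the order $\sqrt{n\log n}$, and we find the best constant. For a t-process random effect we also obtain the exact growth of the influence, which is bounded only for kernels of finite rank. A heavy-tailed random effect confined to the spline space gives both uniformly bounded influence and information consistency.

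## 1. Introduction

In applications of functional analysis of variance (ANOVA), such as weather records and market penetration curves, the number of observation times is often as large as the number of subjects. An atypical subject in such data need not show isolated wild values. Its curve may be smooth and simply lie far from the others.

Zhang, Chen, Wang and Wu (2018) proposed the robust one-way model
$$
y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(t)+\varepsilon_{ij}(t),\qquad j=1,\dots,J_i,\quad i=1,\dots,I, \tag{1.1}
$$
with $\sum_i\alpha_i=0$. The individual effect $\tau_{ij}$ is a Gaussian process (GP), whose kernel may involve functional covariates. The error $\varepsilon_{ij}$ is an independent extended t-process (ETP). Their first theorem concerns boundedness of the influence function for a fixed number $n$ of observation times. Their second concerns information consistency as $n\to\infty$. It is natural to ask how the bound in the first theorem depends on $n$, and whether some error distribution makes it uniform.

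When the random effect and the error share one random scale, the marginal law is multivariate t and the score is explicit; see Pinheiro, Liu and Wu (2001), Gervini (2009) and Wang, Shi and Lee (2017). The last two papers prove bounded influence for fixed $n$. Wang, Noh, Lee and Shi (2017, Remark 1) observe that this joint model loses robustness for large $n$, and argue that models with independent errors retain it.

When the two terms are independent, the marginal density has no closed form. The classical theory of outlier rejection fixes the dimension and sends the outlier to infinity (Dawid, 1973; O'Hagan and Pericchi, 2012). Guarantees for robust GP regression, such as that of Altamirano, Briol and Knoblauch (2024), bound the effect of a contaminated observation within a given data set. Simulations suggest that outlying subjects are harder to handle. Gervini (2009) finds that outliers lying in the space of the random effect do the most harm, and de la Cruz and Humeniy (2026) find that changing the error law does little against outlying subjects. We know of no earlier result giving the growth in $n$ of the influence in a model with independent errors.

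This paper determines that growth with exact constants. We treat the ETP error, the product likelihood used in the computations of Zhang et al. (2018), and the best error law in a large class. We also treat the model with two independent t-processes, which was introduced by Wang, Noh, Lee and Shi (2017) and is suggested for (1.1) in the conclusion of Zhang et al. (2018).

Section 2 defines the predictors and the measure of influence. Section 3 states the asymptotic results, Section 4 evaluates them for common kernels, and Section 5 concludes. Proofs are given in the Appendix.

## 2. Functional ANOVA model with heavy-tailed errors

Fix one level and omit the subscripts $i,j$. Let $\tau\sim GP(0,k)$ on $[0,1]$, with any covariate absorbed into $k$. Throughout we assume the following condition.

**(A)** The times $t_1,t_2,\dots$ are independent and uniform on $[0,1]$. The kernel is not identically zero, and $k(s,s)+k(t,t)-2k(s,t)\le C|s-t|$.

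All statements are conditional on the times and hold for almost every sequence of times. Condition (A) covers Brownian motion, Matérn kernels of smoothness at least $1/2$, and the kernel of Zhang et al. (2018) with Lipschitz covariates.

Let $H$ be the reproducing kernel Hilbert space of $k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a function $h$, write $\mathbf h=(h(t_1),\dots,h(t_n))^\top$. The Euclidean norm is $|\cdot|$. The matrix $\mathbf K=(k(t_l,t_{l'}))_{n\times n}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

A curve minus its mean is $Y=\boldsymbol\tau+\boldsymbol\varepsilon\in\mathbb R^n$. We write $p_n$ for its density and $f_n$ for the density of $\boldsymbol\varepsilon$, which is independent of $\tau$. Two error models are of main interest.

**(E1)** *ETP error.* Let $\nu>1$ and $c=2(\nu-1)\sigma^2$. Given a gamma variable $w\sim\mathrm{Ga}(\nu,c/2)$, in the shape and rate parametrization, $\boldsymbol\varepsilon\sim N(0,\mathbf I/w)$. Thus $f_n(z)\propto(1+|z|^2/c)^{-(n/2+\nu)}$.

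**(E2)** *Independent errors.* Here $f_n(z)=\prod_l f(z_l)$, where $f$ is positive, continuous, even, nonincreasing on $[0,\infty)$, and regularly varying at infinity with index $-\kappa$ for some $\kappa\ge1$.

Zhang et al. (2018) state their model as (E1). They compute with the product of its univariate marginals, which is (E2) with $\kappa=2\nu+1$. The value $\kappa=1$ is attained by log-Pareto tails, $f(z)\asymp|z|^{-1}(\log|z|)^{-2}$, of the kind studied by Desgagné (2015).

Both models satisfy the next condition, in which the error law may vary with $n$.

**(B)** The density $f_n$ is positive and bounded. Given some latent variable, the errors are independent and have even densities that are nonincreasing on $(0,\infty)$. Moreover $\sup_{n,l}P(|\varepsilon_l|>M)\to0$ as $M\to\infty$.

This allows normal scale mixtures with global, local or serially dependent scales.

### 2.1. Prediction

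The individual effect is predicted by its conditional mean $\hat\tau_n(y)=E(\tau\mid Y=y)$. The Gaussian approximation of Zhang et al. (2018) uses the conditional mode instead. Under (E1) and (E2) we therefore also consider any global maximizer
$$
\tilde\tau_n(y)\in\arg\max_{g\in H}\left\{\log f_n(y-\mathbf g)-\tfrac12\|g\|^2\right\}.
$$

Let $m(v)$ be the Lebesgue measure of $\{t:v(t)\ne0\}$. The possible predictions will be described by the two convex sets
$$
\mathcal B=\{g\in H:\|g\|\le1\},\qquad
\mathcal S=\{g\in H:\langle g,v\rangle^2\le m(v)\|v\|^2\ \text{ for all }v\in H\}. \tag{2.1}
$$
Clearly $\mathcal S\subset\mathcal B$. Put $\|h\|_*=\sup_{g\in\mathcal S}\langle g,h\rangle$. Lemma 1 shows that $0<\|h\|_*\le\|h\|$ for $h\neq0$.

### 2.2. Parameter estimation

The level mean $\mu+\alpha_i$ lies in a fixed space $V$ with a continuous basis $\phi_1,\dots,\phi_L$, such as B-splines. We estimate it by maximizing the exact marginal likelihood. For a direction $h$, define the score, its supremum and the Fisher information by
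$$
\psi_n(y;h)=\frac{d}{da}\log p_n(y-a\mathbf h)\Big|_{a=0},\qquad
\Gamma_n(h)=\sup_{y\in\mathbb R^n}|\psi_n(y;h)|,\qquad
\mathcal I_n(h)=E\,\psi_n(Y;h)^2 .
$$
The influence function is the inverse information matrix times the score. Its supremum in the information metric is the standardized gross-error sensitivity (Hampel et al., 1986),
$$
\gamma_n=\sup_{h\in V\setminus\{0\}}\Gamma_n(h)\big/\sqrt{\mathcal I_n(h)}. \tag{2.2}
$$
To first order, one curve among $J$ can move the estimated level mean by $\gamma_n/\sqrt J$ standard errors. The estimate of $\alpha_i$ moves by $1-1/I$ times the change in the level mean. Since $p_n$ is even, mean and covariance parameters are orthogonal, so estimating covariance parameters common to the curves does not change (2.2).

Some statements assume $V\subset H$, meaning that subjects can differ in every direction in which levels can. This holds, for example, for cubic splines and Matérn kernels of smoothness below 3.

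## 3. Asymptotic properties

### 3.1. Robustness

The first theorem identifies every curve that the model can predict, and hence the size of the influence function. The results of this subsection are proved in Appendix A.

**Theorem 1.** *Put $b_n=\sqrt{2n\log n}$ and $\mathcal L=\mathcal B$ under (E1). Put $b_n=\sqrt{\kappa n\log n}$ and $\mathcal L=\mathcal S$ under (E2).*

*(i) The set $\{\hat\tau_n(y)/b_n:y\in\mathbb R^n\}$ converges to $\mathcal L$ in the Hausdorff distance of $C[0,1]$. The same holds for $\tilde\tau_n$.*

*(ii) For every nonzero $h\in H$, we have $\mathcal I_n(h)\to\|h\|^2$ and*
$$
\Gamma_n(h)\sim\|h\|\sqrt{2n\log n}\ \text{ under (E1)},\qquad
\Gamma_n(h)\sim\|h\|_*\sqrt{\kappa n\log n}\ \text{ under (E2)}.
$$
*If $V\subset H$, then $\gamma_n\sim\sqrt{2n\log n}$ and $\gamma_n\sim\chi\sqrt{\kappa n\log n}$ respectively, where $\chi=\max\{\|h\|_*:h\in V,\ \|h\|=1\}$.*

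*(iii) Under (E1) there is $c_1>0$ such that, for large $n$, $\Gamma_n(h)^2\ge c_1\,\mathcal I_n(h)\,n\log n$ for every function $h$, whether or not it lies in $H$. Thus $\gamma_n\ge\sqrt{c_1n\log n}$ for every choice of $V$.*

The set $\mathcal B$ is the one familiar from the law of the iterated logarithm of Strassen (1964). Under (E1), neither $\nu$ nor $\sigma^2$ enters the limit, so lowering the degrees of freedom does not help to first order. The factor $m(v)$ appears under (E2) because independent errors allow part of a curve to be rejected.

The next theorem shows that the order $\sqrt{n\log n}$ is forced by the Gaussian random effect. It is already reached by an ordinary noisy curve with a smooth shift.

**Theorem 2.** *Assume (B), and put $a_n=\sqrt{n\log n}$. Let $Y\sim p_n$, and let $g\in\rho\mathcal S$ for some $0<\rho<1$. Then, for every $h\in H$,*
$$
\langle\hat\tau_n(Y+a_n\mathbf g),h\rangle/a_n\longrightarrow\langle g,h\rangle\quad\text{in probability}.
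$$
*Consequently $\liminf\Gamma_n(h)/a_n\ge\|h\|_*$, and $\liminf\gamma_n/a_n\ge\chi$ if $V\subset H$. Both bounds are attained by (E2) with $\kappa=1$.*

Thus the whole shift is taken for an individual effect, however heavy the error tails are. One nonzero function in $V\cap H$ suffices to make $\gamma_n$ at least of order $a_n$. The effect is also visible in the estimate itself.

**Corollary 1.** *Assume (B) and $V\subset H$, and suppose that $\mathcal S$ contains $\{v\in V:\|v\|\le3\delta\}$ for some $\delta>0$. Let a level have a fixed number $J$ of curves, and add $a_ng$ to one of them, where $g\in V$ and $\|g\|=\delta$. Then every maximum likelihood estimate of the level mean is at $H$-distance at least $\{1-o_P(1)\}a_n\delta/J$ from the true mean.*

Least squares is displaced by $a_n\delta/J$ in this situation. Against these outliers, heavy-tailed errors therefore give no protection to first order.

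We now let the random effect be an ETP as well. Fix $\nu_0>1$ and $c_0=2(\nu_0-1)$. Let $x\sim\mathrm{Ga}(\nu_0,c_0/2)$ and $\tau\mid x\sim GP(0,k/x)$, independently of an error satisfying (E1). With $w_n=(n+2\nu)/c$, define
$$
N_n(x)=2\nu_0+2+\sum_{j=1}^n\frac{w_n\lambda_j}{w_n\lambda_j+x},\qquad
G_n^2=\max_{x>0}\{xN_n(x)-c_0x^2\}. \tag{3.1}
$$
The sum in (3.1) is an effective dimension of the kernel matrix.

**Theorem 3.** *In the model with two independent ETPs, let $h\in H$ be nonzero.*

*(i) For every $n$, $\Gamma_n(h)\le G_n\|h\|$. If $\dim H<\infty$, then $G_n\le(\dim H+2\nu_0+2)/(2\sqrt{c_0})$.*

*(ii) If $\dim H=\infty$, then $G_n\to\infty$ and $\Gamma_n(h)\sim G_n\|h\|$.*

*(iii) We have $\|h\|^2-o(1)\le\mathcal I_n(h)\le\nu_0\|h\|^2/(\nu_0-1)$. Hence, for $V\subset H$, $\limsup\gamma_n<\infty$ if and only if $k$ has finite rank.*

### 3.2. Information consistency

Theorem 3 suggests placing heavy tails on a finite-dimensional part of the random effect, as in t linear mixed models (Pinheiro et al., 2001). Keep $\tau\sim GP(0,k)$ and the error (E1). Add to each curve an independent term $\sum_{q=1}^L\xi_q\phi_q(t)$, where $\xi\in\mathbb R^L$ has density proportional to $(1+|\xi|^2/c_0)^{-(L/2+\nu_0)}$.

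Let $p_n$ denote the marginal density in this augmented model. For a true individual effect $\tau_0\in H$, let $p_{0,n}$ be the density of $\boldsymbol\tau_0+\boldsymbol\varepsilon$. Following Seeger, Kakade and Foster (2008), information consistency means that the Kullback–Leibler divergence $D[p_{0,n},p_n]$ is $o(n)$.

**Theorem 4.** *In the augmented model, for any $V$ and any $h=\sum_qa_q\phi_q$,*
$$
\sup_n\Gamma_n(h)\le\frac{(L+2\nu_0)|a|}{2\sqrt{c_0}},\qquad \limsup_{n\to\infty}\gamma_n<\infty .
$$
*Moreover,*
$$
D[p_{0,n},p_n]\le\tfrac12\|\tau_0\|^2+\tfrac12\log\det\{\mathbf I+(2\nu/c)\mathbf K\}+\tfrac L2\log n+O(1)=O(\sqrt n).
$$

The proof is in Appendix B. Uniformly bounded influence thus adds only $\frac L2\log n+O(1)$ to the usual regret bound.

## 4. Examples

With one covariate $u(t)$, the kernel of Zhang et al. (2018) is
$$
k(s,t)=\theta_0\exp\left[-\theta_1\{u(s)-u(t)\}^2/2\right]+\theta_2u(s)u(t),\qquad \theta_0,\theta_1,\theta_2>0. \tag{4.1}
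$$
Their simulations use $u(t)=0.2t$, which lies both in $H$ and in the spline space. The following proposition is proved in Appendix C.

**Proposition 1.** *(a) For (4.1) with $u$ real analytic on $[0,1]$, $\mathcal S=\mathcal B$.*

*(b) For Brownian motion, $\mathcal S$ consists of the $g\in H$ such that*
$$
\frac1{|Q|}\int_Q(g'-g'_Q)^2\le1\ \text{ for all intervals }Q\subset[0,1],\qquad
\frac1{1-a}\int_a^1g'^2\le1\ \text{ for all }a\in[0,1).
$$
*Here $|Q|$ is the length of $Q$ and $g'_Q$ is the average of $g'$ over $Q$.*

*(c) For the Matérn kernel of smoothness $\beta\ge1/2$, $G_n\asymp n^{1/(\beta+1)}$.*

*(d) For (4.1) with $u$ affine and nonconstant, $G_n\sim\log n/(\sqrt{c_0}\log\log n)$.*

Part (b) says that $g'$ has bounded mean oscillation. Replacing the ETP likelihood by the product of its marginals can therefore change the shape of the limit set as well as its size. Table 1 collects the rates.

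**Table 1.** Largest score in a direction $h\in H$ of unit norm.

| Random effect | Error | $\Gamma_n(h)$ |
|---|---|---|
| GP | ETP | $\sim\sqrt{2n\log n}$ |
| GP | independent t | $\sim\lVert h\rVert_*\sqrt{(2\nu+1)n\log n}$ |
| GP | best law under (B) | $\sim\lVert h\rVert_*\sqrt{n\log n}$ |
| ETP, Matérn kernel | ETP | $\asymp n^{1/(\beta+1)}$ |
| ETP, kernel (4.1), affine $u$ | ETP | $\sim\log n/(\sqrt{c_0}\log\log n)$ |
| ETP, finite rank | ETP | $O(1)$ |

For Matérn kernels, a t-process random effect lowers the order of the sensitivity when $\beta\ge1$ and raises it when $\beta<1$. For the Ornstein–Uhlenbeck kernel the order rises from $\sqrt{n\log n}$ to $n^{2/3}$. The extremal curves in the proof of Theorem 3 are free of noise. They are assigned small random scales and hence receive large weights.

## 5. Conclusion

With a Gaussian random effect, heavy-tailed errors cannot keep the influence of a smooth outlying curve bounded as the grid is refined. The order $\sqrt{n\log n}$ is unavoidable under (B), and t errors attain it in the directions of $H$. A t-process random effect replaces this order by one governed by the effective dimension of the kernel. A multivariate t effect on the spline space removes the dependence on $n$.

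These results concern the mean parameters and the predicted curves at fixed covariance parameters. They do not cover the influence on the covariance parameters, or procedures that fit a separate kernel to each curve.

## Appendix A. Robustness

The letter $C$ denotes constants independent of $n$. By (A), $\tau$ has continuous paths, $H$ is separable, and closed balls of $H$ are compact in $C[0,1]$. Hence weak convergence in $H$ implies uniform convergence, and $\|\cdot\|$ is lower semicontinuous for the uniform norm. The empirical distribution of the times converges weakly to the uniform law.

Let $v\mapsto W_v$ be the linear isometry from $H$ into $L^2(P)$ with $W_{k(\cdot,t)}=\tau(t)$. We use two standard facts (Bogachev, 1998, Sections 2.4 and 4.9). The Cameron–Martin formula states that $E\,F(\tau+v)=E\{F(\tau)\exp(W_v-\|v\|^2/2)\}$ for $v\in H$ and bounded measurable $F$. The Gaussian large deviation bound states that, for closed $\mathcal F\subset C[0,1]$,
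$$
\limsup_{b\to\infty}b^{-2}\log P(\tau/b\in\mathcal F)\le-\inf_{v\in\mathcal F\cap H}\|v\|^2/2. \tag{A.1}
$$

**Lemma 1.** *(a) For all $a>0$, $\log\det(\mathbf I+a\mathbf K)\le C\sqrt{an}$.*

*(b) For $g,h\in H$ and $r>0$, $|\mathbf h^\top(\mathbf K+r\mathbf I)^{-1}\mathbf g|\le\|h\|\|g\|$. If $r_n=o(n)$, then $\mathbf h^\top(\mathbf K+r\mathbf I)^{-1}\mathbf g\to\langle h,g\rangle$ uniformly in $0<r\le r_n$.*

*(c) If $\dim H=\infty$, then $\lambda_j\to\infty$ for each fixed $j$.*

*(d) For $h\in H$, $\|h\|_{L^2}/\bar k\le\|h\|_*\le\|h\|$, where $\bar k^2=\max_tk(t,t)$.*

**Proof.** (a) The vector with entries $\tau(\lceil Nt_l\rceil/N)$ lies in a fixed subspace of dimension at most $N$. Its mean squared distance from $\boldsymbol\tau$ is at most $Cn/N$, so $\sum_{j>N}\lambda_j\le Cn/N$. Together with $\operatorname{tr}\mathbf K\le Cn$, this gives $\lambda_j\le Cn/j^2$. The log determinant is therefore at most $\int_0^\infty\log(1+Can/s^2)\,ds=\pi\sqrt{Can}$.

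(b), (c) Define operators on $H$ by $\langle T_nv,v'\rangle=\mathbf v^\top\mathbf v'$ and $\langle Tv,v'\rangle=\int_0^1vv'$. The operator $T$ is compact and injective. By equicontinuity of $\mathcal B$, $T_n/n\to T$ in operator norm. The nonzero eigenvalues of $T_n$ are those of $\mathbf K$, which proves (c). Next,
$$
\mathbf h^\top(\mathbf K+r\mathbf I)^{-1}\mathbf g=\langle h,T_n(T_n+r)^{-1}g\rangle=\langle h,g\rangle-\langle h,r(T_n+r)^{-1}g\rangle .
$$
The first equality gives the bound in (b). For $r\le\epsilon n$,
$$
\|r(T_n+r)^{-1}g\|\le\|\epsilon(T_n/n+\epsilon)^{-1}g\|\to\|\epsilon(T+\epsilon)^{-1}g\|.
$$
The last expression tends to zero with $\epsilon$, because $T$ is injective.

(d) For $h\ne0$, put $g=Th/(\bar k\|h\|_{L^2})$. Then $|\langle g,v\rangle|\le\|v\|_{L^2}/\bar k\le\sqrt{m(v)}\,\|v\|$. So $g\in\mathcal S$, and $\langle g,h\rangle=\|h\|_{L^2}/\bar k$. The upper bound follows from $\mathcal S\subset\mathcal B$. ♯

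The score identity in the next lemma is a form of Tweedie's formula. The inequality is related to the bounds on scores of normal mixtures used in empirical Bayes theory (Jiang and Zhang, 2009).

**Lemma 2.** *Let $f_n$ be positive and bounded, and let $v,h\in H$. Then*
$$
p_n(y-\mathbf v)/p_n(y)=e^{-\|v\|^2/2}E(e^{W_v}\mid y). \tag{A.2}
$$
*Also $\hat\tau_n(y)\in H$, $\psi_n(y;h)=E(W_h\mid y)=\langle\hat\tau_n(y),h\rangle$, and $\mathcal I_n(h)\le\|h\|^2$. If $g$ is $\hat\tau_n(y)$ or $\tilde\tau_n(y)$, then*
$$
\langle g,v\rangle-\tfrac12\|v\|^2\le\omega_n(v):=\sup_z\log\{f_n(z-\mathbf v)/f_n(z)\}. \tag{A.3}
$$

**Proof.** Applying the Cameron–Martin formula to $p_n(y)=Ef_n(y-\boldsymbol\tau)$ gives (A.2). Differentiation gives $\psi_n(y;h)=E(W_h\mid y)$, and hence $\mathcal I_n(h)\le EW_h^2=\|h\|^2$. The functional $h\mapsto E(W_h\mid y)$ is bounded because $f_n$ is bounded. Taking $h=k(\cdot,t)$ identifies its representer as $\hat\tau_n(y)$.

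The left side of (A.2) is at most $e^{\omega_n(v)}$, so Jensen's inequality gives (A.3) for the mean. For the mode, compare the objective at $g$ and at $g-v$, and take $z=y-\mathbf g+\mathbf v$. ♯

**Lemma 3.** *Either assume (B) and put $\kappa=1$, or assume (E2). Let $b_n=\sqrt{\kappa n\log n}$ and $Y\sim p_n$. For $g\in H$, define*
$$
\Lambda_n(g)=b_n^{-2}\log\frac{p_n(Y+b_n\mathbf g)}{p_n(Y)}+\frac{\|g\|^2}2 .
$$
*Then $\Lambda_n$ is convex. If $g\in\rho\mathcal S$ with $0<\rho<1$, then $\Lambda_n(g)\to0$ and $\langle\hat\tau_n(Y+b_n\mathbf g),h\rangle/b_n\to\langle g,h\rangle$ in probability, for every $h\in H$.*

**Proof.** By (A.2), $\Lambda_n(g)=b_n^{-2}\log E(e^{-b_nW_g}\mid Y)$, which is convex. We first show that, for every $g\in H$,
$$
-o_P(1)\le\Lambda_n(g)\le\Lambda(g)+o_P(1),\qquad
\Lambda(g):=\sup_{v\in H}\left\{\langle g,v\rangle-\tfrac12\|v\|^2-\tfrac12m(v)\right\}. \tag{A.4}
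$$
The lower bound holds because $\Lambda_n(g)\ge-E(W_g\mid Y)/b_n$ by Jensen's inequality.

For the upper bound, tightness of the errors gives a sequence $\delta_n\to0$ such that the set
$$
A_n=\{y:\#\{l:|y_l|>\log n\}\le\delta_nn\}
$$
satisfies $P(Y\in A_n)\to1$. Fix $v\in H$ and $\eta>0$. Let $m_\eta(v)$ be the measure of the open set $\{|v|>2\eta\}$, and let $n_\eta$ be the number of times $t_1,\dots,t_n$ in this set. Then $\liminf n_\eta/n\ge m_\eta(v)$.

Let $v'$ be continuous with $\|v'-v\|_\infty<\eta$. At each of these $n_\eta$ times, $|v'(t_l)|>\eta$. The event $|\varepsilon_l-b_nv'(t_l)|\le\log n$ then has conditional probability at most $\pi_n=n^{-\kappa/2+o(1)}$, uniformly in $l$, $v'$ and the latent variable. Under (B) this holds because an even unimodal density is at most $1/(2|z|)$ at $z$. Under (E2) it holds because $f(z)=|z|^{-\kappa+o(1)}$. Conditional independence and a union bound over subsets of the times give
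$$
P(\boldsymbol\varepsilon-b_n\mathbf v'\in A_n)\le2^n\pi_n^{\,n_\eta-\delta_nn}\le\exp\left[-b_n^2\{m_\eta(v)/2-o(1)\}\right], \tag{A.5}
$$
uniformly in $v'$.

Put
$$
\Delta=\tfrac12\inf_{v\in H}\{\|g-v\|^2+m(v)\}=\tfrac12\|g\|^2-\Lambda(g),
$$
and fix $\epsilon>0$. The set $\mathcal C=\{v:\|g-v\|\le\|g\|\}$ is compact in $C[0,1]$. For each $v\in\mathcal C$, choose $\eta$ so small that $m_\eta(v)\ge m(v)-\epsilon$, and that $\|g-v'\|^2\ge\|g-v\|^2-\epsilon$ for all $v'\in H$ with $\|v'-v\|_\infty\le\eta$. Finitely many of the corresponding open balls cover $\mathcal C$.

Now $Y-b_n\mathbf g=\boldsymbol\varepsilon-b_n\mathbf v'$ with $v'=g-\tau/b_n$, which is independent of $\boldsymbol\varepsilon$. By (A.1) and (A.5), the event that $v'$ lies in a given ball contributes at most $\exp[-b_n^2\{\Delta-\epsilon-o(1)\}]$ to $P(Y-b_n\mathbf g\in A_n)$. The complement of the union of the balls is closed and disjoint from $\mathcal C$. It contributes at most $\exp[-b_n^2\{\|g\|^2/2-o(1)\}]$, and $\|g\|^2/2\ge\Delta$. Since $\epsilon$ is arbitrary,
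$$
E\left\{1_{A_n}(Y)\frac{p_n(Y+b_n\mathbf g)}{p_n(Y)}\right\}=P(Y-b_n\mathbf g\in A_n)\le e^{-b_n^2\{\Delta-o(1)\}}.
$$
Markov's inequality completes the proof of (A.4).

Finally, let $g\in\rho\mathcal S$. Then $\langle g,v\rangle\le\rho^2\|v\|^2/2+m(v)/2$, so
$$
\Lambda(g+ah)\le\frac{a^2\|h\|^2}{2(1-\rho^2)}\qquad\text{for all real }a.
$$
In particular $\Lambda_n(g)\to0$ in probability. By Lemma 2, the convex function $a\mapsto\Lambda_n(g+ah)$ has derivative $\langle g,h\rangle-\langle\hat\tau_n(Y+b_n\mathbf g),h\rangle/b_n$ at zero. This derivative lies between the difference quotients at $-a$ and $a$. By (A.4), its absolute value is at most $a\|h\|^2/\{2(1-\rho^2)\}+o_P(1)$ for each $a>0$. Let $a\downarrow0$. ♯

**Lemma 4.** *Assume (E1), and fix $\vartheta\ge0$ and $\delta>0$. If $y^\top(\mathbf K+\mathbf I/n)^{-1}y\le\vartheta n\log n$, then*
$$
P(1/w>n^{\vartheta-1+\delta}\mid y)\le e^{Cn}n^{-\delta n/2}.
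$$

**Proof.** The likelihood of $w$ is proportional to
$$
\det(\mathbf K+\mathbf I/w)^{-1/2}\exp\{-y^\top(\mathbf K+\mathbf I/w)^{-1}y/2\}.
$$
On the event in question this expression is at most $n^{-(\vartheta-1+\delta)n/2}$. For $n/2\le w\le n$, Lemma 1(a) gives
$$
\det(\mathbf K+\mathbf I/w)\le(2/n)^n\det(\mathbf I+n\mathbf K)\le n^{-n}e^{Cn},
$$
so the expression is at least $e^{-Cn}n^{(1-\vartheta)n/2}$. The interval $[n/2,n]$ has prior probability at least $e^{-Cn}$. Bayes' formula gives the result. ♯

**Proof of Theorem 1.** *Step 1: all limits lie in $\mathcal L$.* Under (E1), the triangle inequality gives
$$
\omega_n(v)\le(n+2\nu)\log(1+|\mathbf v|/\sqrt c).
$$
Under (E2), Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) states that, for every $\delta>0$, $f(a)/f(b)\le C_\delta\{(1+b)/(1+a)\}^{\kappa+\delta}$ whenever $0\le a\le b$. Writing $m_n(v)=n^{-1}\#\{l\le n:v(t_l)\neq0\}$, we obtain
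$$
\omega_n(v)\le n\,m_n(v)\{\log C_\delta+(\kappa+\delta)\log(1+\|v\|_\infty)\}.
$$
Let $g_n$ be $\hat\tau_n(y_n)/b_n$ or $\tilde\tau_n(y_n)/b_n$, with $y_n$ arbitrary. Applying (A.3) to $b_nv$ gives, uniformly over bounded sets of $v\in H$,
$$
2\langle g_n,v\rangle-\|v\|^2\le
\begin{cases}1+o(1)&\text{under (E1)},\\ m_n(v)+o(1)&\text{under (E2)}.\end{cases} \tag{A.6}
$$
Taking $v=g_n/\|g_n\|$ shows that $\|g_n\|\le1+o(1)$. Thus every weak limit point of $g_n$ lies in $\mathcal B$.

Optimizing over scalar multiples of $v$ shows that $\mathcal S$ is the intersection of the closed sets $\{g:2\langle g,v\rangle-\|v\|^2\le m(v)\}$. As $H$ is separable, countably many $v$ give the same intersection. Almost surely $m_n(v)\to m(v)$ for all of these $v$. Under (E2), (A.6) therefore places every weak limit point in $\mathcal S$.

*Step 2: the mean reaches each $g\in\rho\mathcal L$ with $\rho<1$.* Under (E2), use Lemma 3. The scaled predictions are bounded by Step 1, and the weak topology is metrizable on bounded sets. Hence there are $y_n$ with $\hat\tau_n(y_n)/b_n\to g$ weakly.

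Under (E1), differentiating the normal mixture gives, for any function $h$,
$$
\psi_n(y;h)=E\{\mathbf h^\top(\mathbf K+\mathbf I/w)^{-1}y\mid y\}. \tag{A.7}
$$
Take $y_n=b_n\mathbf g$. By Lemma 1(b), Lemma 4 applies with $\vartheta=2\rho^2$ and $\delta=1-\rho^2$. Thus $1/w\le n^{\rho^2}$ with conditional probability tending to one. Lemma 1(b) and (A.7) give $\psi_n(y_n;h)/b_n\to\langle g,h\rangle$ for all $h\in H$. So again $\hat\tau_n(y_n)/b_n\to g$ weakly.

*Step 3: the mode reaches each $g\in\rho\mathcal L$.* Write $\tilde\tau_n(b_n\mathbf g)=b_n(g-v_n)$. Comparison with the candidate $b_ng$ gives
$$
\|g-v_n\|^2+2b_n^{-2}\log\{f_n(0)/f_n(b_n\mathbf v_n)\}\le\|g\|^2 .
$$
Both terms on the left are nonnegative, so $v_n$ is bounded. Suppose that a subsequence converges weakly, and hence uniformly, to some $v\ne0$.

Under (E1), $|\mathbf v_n|^2/n\to\int v^2>0$, so the second term tends to $\bar m=1$. Under (E2), every time contributes a nonnegative amount to the logarithm, and each time with $|v(t_l)|>2\eta$ contributes at least $\{\kappa/2-o(1)\}\log n$. Letting $\eta\downarrow0$, the second term has lower limit at least $\bar m=m(v)$. In both cases
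$$
\|v\|^2+\bar m\le2\langle g,v\rangle\le2\rho\|v\|\sqrt{\bar m}\le\rho(\|v\|^2+\bar m),
$$
which is impossible. Thus $v_n\to0$ weakly.

Since $\mathcal L$ is compact in $C[0,1]$ and $\bigcup_{\rho<1}\rho\mathcal L$ is dense in it, Steps 1–3 prove (i). With Lemma 2 they also give $\Gamma_n(h)/b_n\to\sup_{g\in\mathcal L}\langle g,h\rangle$.

*Step 4: the information.* For each $t$, choose a subsequence of the times converging to $t$. The sample medians of the corresponding observations converge almost surely to $\tau(t)$; under (E1) this follows by conditioning on $w$. So $W_h$ is measurable with respect to the whole sequence of observations. Martingale convergence gives $E(W_h\mid Y)\to W_h$ in $L^2$, and hence $\mathcal I_n(h)\to\|h\|^2$.

Both $\Gamma_n/b_n$ and $\sqrt{\mathcal I_n}$ are seminorms. Their convergence is therefore uniform on the unit sphere of the finite-dimensional space $V\subset H$. This proves (ii).

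*Step 5: arbitrary directions.* Let $\mathbf h\ne0$ and $q=\mathbf h^\top(\mathbf K+\mathbf I)^{-1}\mathbf h$, and take
$$
y=\{n\log n/(4q)\}^{1/2}(\mathbf K+\mathbf I/n)^{1/2}(\mathbf K+\mathbf I)^{-1/2}\mathbf h .
$$
Lemma 4 with $\vartheta=\delta=1/4$ shows that $1/w\le n^{-1/2}$ with conditional probability tending to one, uniformly in $\mathbf h$. On this event $(\lambda+1/w)^2\le(\lambda+1/n)(\lambda+1)$ for all $\lambda\ge0$. Diagonalizing $\mathbf K$, the integrand in (A.7) is then at least $\frac12\sqrt{qn\log n}$, and it is always nonnegative. Hence $\Gamma_n(h)^2\ge\{1/4-o(1)\}qn\log n$.

On the other hand, (A.7) and Jensen's inequality give
$$
\mathcal I_n(h)\le E\,\mathbf h^\top(\mathbf K+\mathbf I/w)^{-1}\mathbf h\le q\,E\max(1,w).
$$
This proves (iii). ♯

**Proof of Theorem 2.** The convergence is Lemma 3 with $\kappa=1$. By Lemma 2 it implies $\liminf\Gamma_n(h)/a_n\ge\langle g,h\rangle$. Take the supremum over $g\in\rho\mathcal S$ and let $\rho\uparrow1$. The bound on $\gamma_n$ follows from $\mathcal I_n(h)\le\|h\|^2$. Theorem 1(ii) shows that both bounds are attained. ♯

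**Proof of Corollary 1.** Let $Y_1,\dots,Y_J$ be the centred curves before contamination, and suppose that the first is shifted. Let $\Lambda_n^{(j)}$ be the function of Lemma 3 for $Y_j$, with $\kappa=1$. Evaluate the log-likelihood at the true mean plus $a_nv$, subtract $\sum_j\log p_n(Y_j)$, and divide by $a_n^2$. The result is
$$
\Lambda_n^{(1)}(g-v)+\sum_{j>1}\Lambda_n^{(j)}(-v)-\tfrac12\{\|g-v\|^2+(J-1)\|v\|^2\}.
$$
Each $\Lambda_n^{(j)}$ tends to zero in probability on the open ball of radius $3\delta$ in $V$. For convex functions on an open convex subset of a Euclidean space, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). So the $\Lambda_n^{(j)}$ terms vanish uniformly over $\|v\|\le\delta$.

The remaining quadratic has the unique maximizer $g/J$. For each $\epsilon>0$, with probability tending to one, the likelihood at $v=g/J$ therefore exceeds its supremum over $\|v\|\le(1-\epsilon)\delta/J$. ♯

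**Proof of Theorem 3.** Put $\Sigma=\mathbf K/x+\mathbf I/w$, $\zeta=\Sigma^{-1}y$ and $d(x,w)=\sum_jw\lambda_j/(w\lambda_j+x)$. Then $\psi_n(y;h)=E(\mathbf h^\top\zeta\mid y)$. The conditional log-density $\ell$ of $(x,w)$ given $y$ satisfies
$$
\begin{aligned}
2x\,\partial_x\ell&=2\nu_0-2-c_0x+d(x,w)-\zeta^\top\mathbf K\zeta/x,\\
2w\,\partial_w\ell&=2\nu-2-cw+n-d(x,w)-|\zeta|^2/w .
\end{aligned} \tag{A.8}
$$
The conditional law itself is the product law $\Pi=\mathrm{Ga}(\nu_0,c_0/2)\otimes\mathrm{Ga}(n/2+\nu,c/2)$, reweighted by
$$
R=\det(\mathbf I+w\mathbf K/x)^{-1/2}\exp(-y^\top\Sigma^{-1}y/2)\le1.
$$
In particular, the boundary terms vanish in the integrations by parts below.

(i) The identity $E(1+w\,\partial_w\ell\mid x,y)=0$ gives $E(w\mid x,y)\le w_n$. Since $d$ is increasing and concave in $w$, it follows that $E\{d(x,w)\mid x,y\}\le d(x,w_n)$. The identity $E(2x+x^2\partial_x\ell\mid y)=0$ then gives
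$$
E(\zeta^\top\mathbf K\zeta\mid y)=E\left[x\{2\nu_0+2+d(x,w)\}-c_0x^2\mid y\right]\le G_n^2 .
$$
The reproducing property gives $(\mathbf h^\top\zeta)^2\le\|h\|^2\zeta^\top\mathbf K\zeta$, so $\Gamma_n(h)\le G_n\|h\|$. The bound for finite rank follows from $N_n\le2\nu_0+2+\dim H$.

(ii) We may take $\|h\|=1$. Let $x_n$ be the maximizer in (3.1), and put $d_n=N_n(x_n)$. The first-order condition is
$$
2c_0x_n=2\nu_0+2+\sum_j\left(\frac{w_n\lambda_j}{w_n\lambda_j+x_n}\right)^2\le d_n .
$$
By Lemma 1(c), this forces $x_n\to\infty$. By Lemma 1(a),
$$
d_n\le C+\log\det(\mathbf I+w_n\mathbf K/x_n)\le C+Cn/\sqrt{x_n}=o(n),
$$
and so $x_n=o(n)$. Put $s_n=(d_n/x_n-c_0)^{1/2}\ge\sqrt{c_0}$. Then $G_n=s_nx_n\to\infty$.

Take $y=s_n\mathbf h$. Lemma 1(b) gives
$$
\zeta^\top\mathbf K\zeta/x\le y^\top\Sigma^{-1}y\le s_n^2x. \tag{A.9}
$$
On the set $\{x_n\le x\le2x_n,\ w\le2w_n\}$, Lemma 1(a) and (A.9) give $\log R\ge-Cn/\sqrt{x_n}-d_n=-o(n)$. This set has $\Pi$-probability at least $e^{-Cx_n}$, so $\int R\,d\Pi\ge e^{-o(n)}$.

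Fix $0<\epsilon<1$. Under $\Pi$, $w$ is gamma with mean $w_n$ and shape $n/2+\nu$, so $\Pi\{w<(1-\epsilon)w_n\}$ is exponentially small in $n$. Since $R\le1$, we conclude that $P\{w<(1-\epsilon)w_n\mid y\}\to0$.

Now let $w\ge(1-\epsilon)w_n$ and $x\le(1-\epsilon)x_n$. Then $w/x\ge w_n/x_n$, so $d(x,w)\ge d_n-2\nu_0-2$. By (A.8) and (A.9),
$$
2x\,\partial_x\ell\ge d_n-4-d_nx/x_n\ge\epsilon d_n-4 .
$$
Integrate this inequality from $(1-\epsilon)x$ to $x$, exponentiate, and integrate over $0<x\le(1-\epsilon)x_n$. This gives
$$
P\{x\le(1-\epsilon)^2x_n\mid w,y\}\le(1-\epsilon)^{\epsilon d_n/2-1}\to0 .
$$
With conditional probability tending to one, we therefore have $x\ge(1-\epsilon)^2x_n$ and $w\ge(1-\epsilon)^2w_n$. The quantity $\mathbf h^\top\Sigma^{-1}\mathbf h$ is nonnegative and increasing in both $x$ and $w$. Hence
$$
\psi_n(y;h)=s_nE(\mathbf h^\top\Sigma^{-1}\mathbf h\mid y)\ge\{1-o(1)\}(1-\epsilon)^2G_n\,\mathbf h^\top\{\mathbf K+(x_n/w_n)\mathbf I\}^{-1}\mathbf h .
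$$
The last quadratic form tends to one by Lemma 1(b). Letting $\epsilon\downarrow0$ proves (ii).

(iii) Jensen's inequality gives $\mathcal I_n(h)\le E\,\mathbf h^\top\Sigma^{-1}\mathbf h\le E(x)\|h\|^2$, and $E(x)=\nu_0/(\nu_0-1)$. The Cramér–Rao inequality for a location family gives
$$
\mathcal I_n(h)\ge\mathbf h^\top\operatorname{Cov}(Y)^{-1}\mathbf h. \tag{A.10}
$$
Here $\operatorname{Cov}(Y)=\mathbf K+\sigma^2\mathbf I$, so the right side tends to $\|h\|^2$ by Lemma 1(b). The convergence is uniform on the unit sphere of $V\subset H$, and the last assertion follows from (i) and (ii). ♯

## Appendix B. Information consistency

**Proof of Theorem 4.** The gradient of the log-density of $\xi$ has norm
$$
(L+2\nu_0)|\xi|/(c_0+|\xi|^2)\le(L+2\nu_0)/(2\sqrt{c_0}).
$$
In the convolution defining $p_n$, a shift of $y$ by $s\mathbf h$ is a shift of $\xi$ by $sa$. It therefore changes $\log p_n$ by at most $|s|\,|a|(L+2\nu_0)/(2\sqrt{c_0})$. This proves the bound on $\Gamma_n(h)$.

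Let $\mathbf\Phi=(\phi_q(t_l))_{L\times n}$. Inequality (A.10) holds with $\operatorname{Cov}(Y)=\mathbf K+\mathbf\Phi^\top\mathbf\Phi+\sigma^2\mathbf I$. Its right side equals $\sup_z\{2z^\top\mathbf h-\operatorname{Var}(z^\top Y)\}$, so it is nondecreasing in $n$. It is positive definite on $V$ once $\mathbf\Phi$ has rank $L$, which happens because the times are dense. Hence $\limsup\gamma_n<\infty$.

Write $\xi\mid x\sim N(0,\mathbf I_L/x)$ with $x\sim\mathrm{Ga}(\nu_0,c_0/2)$, and put $\mathbf M=\mathbf K+\mathbf\Phi^\top\mathbf\Phi/x$. Given $(x,w)$, the divergence between $N(\boldsymbol\tau_0,\mathbf I/w)$ and $N(0,\mathbf M+\mathbf I/w)$ is
$$
\tfrac12\left\{\log\det(\mathbf I+w\mathbf M)+\operatorname{tr}(\mathbf I+w\mathbf M)^{-1}-n+\boldsymbol\tau_0^\top(\mathbf M+\mathbf I/w)^{-1}\boldsymbol\tau_0\right\}.
$$
By Lemma 1(b), this is at most $\frac12\log\det(\mathbf I+w\mathbf M)+\frac12\|\tau_0\|^2$, as in Seeger et al. (2008). We have $Ew=2\nu/c$ and $E(1/x)=1$. Joint convexity of the divergence and concavity of $\log\det$ then give
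$$
D[p_{0,n},p_n]\le\tfrac12\|\tau_0\|^2+\tfrac12\log\det\{\mathbf I+(2\nu/c)(\mathbf K+\mathbf\Phi^\top\mathbf\Phi)\}.
$$
The matrix $\mathbf\Phi^\top\mathbf\Phi$ has rank at most $L$ and norm $O(n)$, so it adds at most $L\log(1+Cn)$ to the log determinant. Lemma 1(a) gives the order $\sqrt n$. ♯

## Appendix C. Examples

**Proof of Proposition 1.** (a) Every $v\in H$ has the form $F\circ u$, where $F$ is a linear function plus an element of the space of the squared exponential kernel on $\mathbb R$. Such an $F$ is real analytic. Thus a nonzero $v$ has finitely many zeros, and $m(v)=1$.

(b) Here $H=\{v:v(0)=0,\ v'\in L^2\}$ and $\langle g,v\rangle=\int g'v'$. Taking $v'=(g'-g'_Q)1_Q$ and $v'=g'1_{[a,1]}$ in (2.1) shows that the two conditions are necessary.

Conversely, let $Q_1,Q_2,\dots$ be the components of $\{v\neq0\}$. Then $v'=0$ almost everywhere outside them, and $\int_{Q_j}v'=0$ unless $1\in Q_j$. The two conditions give $|\int_{Q_j}g'v'|\le|Q_j|^{1/2}\|v'\|_{L^2(Q_j)}$ for every $j$. Summing and applying the Cauchy–Schwarz inequality gives $g\in\mathcal S$.

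For (c) and (d) we use one more property of the times. Almost surely, for large $n$, every interval $Q\subset[0,1]$ of length at least $n^{-3/4}$ contains at least $n|Q|/4$ of them. This follows from Chernoff's bound on $\lceil4n^{3/4}\rceil$ equal cells and the Borel–Cantelli lemma.

(c) The space $H$ is the Sobolev space of order $\beta+1/2$, with an equivalent norm. The conditional variance of $\tau(t)$, given its values on a grid of spacing $1/N$, is uniformly $O(N^{-2\beta})$ (Wendland, 2005, Chapters 10 and 11). Arguing as in Lemma 1(a), we get $\lambda_j\le Cnj^{-2\beta-1}$. Hence $N_n(x)\le C+C(n^2/x)^{1/(2\beta+1)}$, which gives $G_n\le Cn^{1/(\beta+1)}$.

For the lower bound, put $j=\lfloor n^{1/(\beta+1)}\rfloor\le n^{2/3}$. Let $\varphi$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Consider $v(t)=\sum_{i=1}^ja_i\varphi(jt-i+1)$. Interpolation between integer Sobolev norms gives $\|v\|^2\le Cj^{2\beta}|a|^2$, while $|\mathbf v|^2\ge n|a|^2/(8j)$. The min–max principle for $T_n$ gives $\lambda_j\ge nj^{-2\beta-1}/C$, and so $w_n\lambda_j\ge j/C$. For small fixed $\delta>0$ we obtain $N_n(\delta j)\ge j/2$, and hence $G_n^2\ge(\delta/2-c_0\delta^2)j^2$.

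(d) The rank-one term shifts the indices of the eigenvalues by at most one. It therefore suffices to consider
$$
\theta_0e^{-\theta(s-t)^2/2}=\theta_0e^{-\theta(s^2+t^2)/2}\sum_{i\ge0}(\theta st)^i/i!,\qquad\theta>0.
$$
Truncating the series gives $\lambda_j\le n\exp\{-j\log j+O(j)\}$.

Conversely, let $v(t)=e^{-\theta t^2/2}P(t)$, where $P$ is a polynomial of degree less than $j\le\log n$ with $\max_{[0,1]}|P|=1$. Its coefficients are bounded by $C^j$, so $\|v\|^2\le C^jj!$. Markov's inequality for polynomials gives $|P'|\le2j^2$ on $[0,1]$. Thus $|P|\ge1/2$ on an interval of length $1/(4j^2)$, and $|\mathbf v|^2\ge n/(Cj^2)$. The min–max principle gives $\lambda_j\ge n\exp\{-j\log j-O(j)\}$.

Since $w_n\asymp n$, these bounds give $N_n(x)\sim2\log n/\log\log n$, uniformly for $1\le x\le\log n$. For $x<1$ we have $xN_n(x)\le N_n(1)$. For $x>\log n$ and large $n$, the expression maximized in (3.1) is negative. Hence $G_n\sim(2\log n/\log\log n)/(2\sqrt{c_0})$. ♯
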